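# Worst-Case Accuracy of Adaptive Naive Bayes with Independent, Additive Gene-Sets: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract**

The adaptive naive Bayes kernel machine of Minnier et al. (2015) fits one marginal risk score per gene-set and then reweights the scores. We determine, up to constant factors, how much discrimination this scheme is guaranteed to retain when the marginal scores are known exactly. Suppose that $M$ gene-sets with finitely many genotypes are independent in the population, and that risk is a nondecreasing function of the sum of their effects. Suppose also that the prevalence is $\pi\le 1/2$ and that the optimal area under the ROC curve (AUC) is at least a fixed $A\in(1/2,1)$. We show that the worst-case AUC of the best reweighting exceeds $1/2$ by an amount of order $\min\{M,L/\log(e+L)\}^{-1/3}$, where $L=\log(1/\pi)$ and the constants depend only on $A$. Unit weights already guarantee this order. The matching examples can be taken to be logistic models with one unmeasured $t$-distributed risk factor, and a joint logistic fit to a balanced case-control population attains an AUC of at least $A$ in them. When the link is exactly logistic, we show that naive Bayes keeps an advantage over chance that depends only on $A$.

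**Keywords:** Anti-concentration; Gene-set analysis; Monotone coupling; Naive Bayes; Risk prediction; ROC curve

## 1. INTRODUCTION

Genetic risk scores are often assembled from parts that were fitted separately. The adaptive naive Bayes kernel machine (ANBKM) of Minnier et al. (2015) first estimates the marginal log odds of disease for each gene-set. It then combines these estimates linearly, with weights chosen by the LASSO. The first stage is root-$n$ consistent for correctly specified kernels of finite rank, and the sum of its limits has the optimal ROC curve if the gene-sets are independent given disease status. Fan et al. (2016) and Chatterjee et al. (2025) study related procedures for single features.

Independence given disease status is a working assumption. Unlinked genes may be independent in the population, but conditioning on an outcome that they jointly cause usually makes them dependent. Minnier et al. (2015) rely on the robustness of naive Bayes (Domingos and Pazzani 1997) and on the fitted weights to absorb such dependence. We ask how far this reliance can be justified in a favorable setting, with no linkage disequilibrium between gene-sets, effects that add across gene-sets, and unlimited data.

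Existing theory does not answer the question. Bickel and Levina (2004) bound the loss of the independence rule for Gaussian classes with a common covariance. The oracle inequality of Fan et al. (2016) takes the best reweighting as its benchmark, so it does not assess that benchmark. The robustness to an unknown link found by Li and Duan (1989) needs a linearity condition on the design, which discrete genotypes generally fail. Balsubramani (2026) measures, in relative entropy, the dependence that conditioning creates in an identically distributed sample. The closest mathematical result known to us is that of Keller and Klein (2019): for threshold functions of fair binary inputs, the sum of squared marginal effects has the largest possible order. Large marginal effects need not give a good ranking, however, as our examples show.

We find the exact order of the worst-case AUC in both the number of gene-sets and the prevalence, for a fixed lower bound on the optimal AUC. In particular, the optimal AUC can be arbitrarily close to 1 while every choice of weights gives an AUC arbitrarily close to $1/2$. The model is described in Section 2 and the examples in Section 3. Section 4 gives the matching guarantee and a stronger guarantee for the logistic link. Section 5 discusses limitations. Formal statements and proofs are in Appendix A.

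## 2. ADDITIVE RISK MODEL WITH INDEPENDENT GENE-SETS

Let $Y\in\{0,1\}$ be disease status, and let $\mathbf Z^{(1)},\dots,\mathbf Z^{(M)}$ be independent gene-sets, each with finitely many possible genotypes. The effect $X_m$ of the $m$th gene-set is an arbitrary real function of $\mathbf Z^{(m)}$. Dependence and interaction within a gene-set are therefore unrestricted. We assume that

$$
\Pr(Y=1\mid \mathbf Z^{(1)},\dots,\mathbf Z^{(M)})=G(S),\qquad S=\sum_{m=1}^M X_m,\qquad \pi=\Pr(Y=1)\le\tfrac12, \tag{1}
$$

where the link $G:\mathbb R\to(0,1)$ is nondecreasing. This covers the logistic link $g(s)=e^s/(1+e^s)$ and the probit liability model (Wray and Goddard 2010). It also covers a logistic model with an independent unmeasured risk factor $\xi$, for which $G(s)=Eg(s+\xi)$.

Up to an additive constant, the target of the first stage of ANBKM is

$$
h_m=\operatorname{logit}\Pr(Y=1\mid\mathbf Z^{(m)})-\operatorname{logit}\pi .
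$$

For a score $T$, let $\mathrm{AUC}(T)$ be the probability that a random case scores above an independent random control, with ties counted as one half. The optimal value is $\mathrm{AUC}_{\rm opt}=\mathrm{AUC}(S)$. We compare it with

$$
\mathrm{AUC}_{\rm NB}=\mathrm{AUC}\Big(\sum_m h_m\Big),\qquad 
\mathrm{AUC}_{\rm ANB}=\sup_{\gamma\in\mathbb R^M}\mathrm{AUC}\Big(\sum_m\gamma_mh_m\Big).
$$

The supremum covers every method of choosing the weights. We also write $\mathrm{AUC}_{\rm joint}$ for the AUC of the additive logistic model fitted to all gene-sets at once, in a population with equal numbers of cases and controls. Finally, put

$$
L=\log(1/\pi),\qquad M_*=\min\{M,\;L/\log(e+L)\}.
$$

## 3. A LIMIT ON REWEIGHTING THE GENE-SETS

Say that a link $G$ has a *polynomial lower tail* if it is a continuous distribution function and, for some $s_0>0$ and $0<\nu_1\le\nu_2$,

$$
(x/y)^{\nu_2}\le G(-y)/G(-x)\le (x/y)^{\nu_1}\qquad(s_0\le x\le y). \tag{2}
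$$

Condition (2) holds if $|s|G'(s)/G(s)$ has a finite positive limit as $s\to-\infty$, so every Student $t$ link qualifies. So does $Eg(s+\xi)$ when $\xi$ is a $t$ variable of any scale, because its density is asymptotic to that of $\xi$ by dominated convergence.

Fix such a link and $A\in(1/2,1)$. In Appendix A.2 we construct, for every $M$ and $\pi\le1/2$, a model (1) with

$$
\mathrm{AUC}_{\rm opt}\ge\mathrm{AUC}_{\rm joint}\ge A,\qquad \mathrm{AUC}_{\rm ANB}\le\tfrac12+C\,M_*^{-1/3}, \tag{3}
$$

where $C$ depends only on $A$ and $G$. Each informative gene-set is a single marker with three genotypes. The identity-by-state kernel therefore specifies every marginal model correctly, and the failure comes from how the scores are combined.

The mechanism is as follows. There are $k\approx M_*$ informative markers. Most controls carry a rare protective genotype somewhere, and most cases do not. Each marker also has a risk genotype of frequency $\delta$, which matters little unless nearly all markers carry it. A fraction $\delta$ of the cases do carry all $k$ risk genotypes, and this gives each risk genotype a marginal odds ratio near 2.

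For everyone else, those odds ratios add noise of order $\sqrt{k\delta}$ to the score. A weight cannot suppress the noise of a marker without also suppressing its protective genotype. The advantage over chance is thus of order $\delta+(k\delta)^{-1/2}$, which is smallest at $\delta=k^{-1/3}$. The construction needs $\pi$ to be about $\delta^k$ or smaller, which explains the second term in $M_*$.

## 4. GUARANTEES FOR THE NAIVE BAYES SCORE

### 4.1 General Links

These examples have the worst possible order. In Appendix A.4 we show that every model (1) with $\mathrm{AUC}_{\rm opt}\ge A>1/2$ satisfies

$$
\mathrm{AUC}_{\rm ANB}\ge\mathrm{AUC}_{\rm NB}\ge\tfrac12+c_A\,M_*^{-1/3}, \tag{4}
$$

where $c_A>0$ depends only on $A$. No bound on effect sizes or genotype frequencies is needed. For fixed $A\in(1/2,1)$, (3) and (4) give

$$
\inf\big(\mathrm{AUC}_{\rm ANB}-\tfrac12\big)\asymp\inf\big(\mathrm{AUC}_{\rm NB}-\tfrac12\big)\asymp M_*^{-1/3}.
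$$

The infima are over models (1) with given $M$ and $\pi$ and with $\mathrm{AUC}_{\rm opt}\ge A$. Adaptive weights therefore improve the worst case by at most a constant factor.

The proof uses a clipped version of the naive Bayes score, with standard deviation $\sigma$. A coupling shows that the true signal always gives this score an advantage of order at least $1/(1+\sigma)$. If $\sigma$ is large compared with $M_*^{1/3}$, the marginal effects responsible for it force a fraction of order at least $M_*^{-1/3}$ of the cases to have very high scores.

### 4.2 The Logistic Link

Some condition on the link is necessary for (3). In Appendix A.5 we show that if (1) holds with $G=g$ and $\mathrm{AUC}_{\rm opt}\ge A>1/2$, then

$$
\mathrm{AUC}_{\rm NB}\ge\tfrac12+c_A' \tag{5}
$$

for some $c_A'>0$ that does not depend on $M$ or $\pi$. This gives a precise form to the robustness invoked by Minnier et al. (2015). By (3), one unmeasured $t$-distributed factor of any fixed scale removes the guarantee.

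## 5. DISCUSSION

Under model (1), an optimal AUC bounded away from $1/2$ keeps naive Bayes bounded away from chance if the number of gene-sets is bounded, if the prevalence is bounded below, or if the link is logistic. Without such restrictions, no rule for choosing weights has this property. The obstacle is the linearity of the second stage. When $G$ is strictly increasing, $h_m$ is a strictly increasing function of $X_m$, so the first-stage scores still determine $S$.

The results have three limitations. First, they identify the order in $M$ and $\pi$ but not the dependence on $A$, and the constants are not numerically useful. Second, the decay in $\pi$ is very slow, so severe failure in our examples needs prevalences far below those of real diseases. Third, (3) applies to all weights, whereas (4) and (5) concern unit weights and the best weights. We have not proved those two guarantees for weights fitted by penalized likelihood. Links with tails between the logistic and polynomial cases also remain open.

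## APPENDIX A: THEORETICAL JUSTIFICATION

### A.1 Notation and standard tools

Let $P$, $Q$ and $Q_0$ be the genotype laws in the population, in cases and in controls. A subscript $m$ denotes a marginal law. Put

$$
f=dQ/dP=G(S)/\pi\le e^L,\qquad \rho_m=E_P(f\mid X_m).
$$

Both are nondecreasing functions of the effects, and $\rho_m=e^{h_m}/(1-\pi+\pi e^{h_m})$.

For a score $T$, let $F_T(y)=P(T<y)+\frac12P(T=y)$. Since $P=\pi Q+(1-\pi)Q_0$,

$$
(1-\pi)\{\mathrm{AUC}(T)-\tfrac12\}=E_QF_T(T)-E_PF_T(T). \tag{A.1}
$$

Besides textbook inequalities, we use two published results. By Harris (1960), coordinatewise nondecreasing functions of independent real variables have nonnegative covariance. By Esseen (1968), there is an absolute constant $C_0\ge1$ such that, for independent variables $\zeta_m$ with independent copies $\zeta_m'$ and any $a>0$,

$$
\sup_y\Pr\Big(y\le\sum_m\zeta_m\le y+a\Big)\le C_0\Big[\sum_mE\min\{(\zeta_m-\zeta_m')^2/a^2,1\}\Big]^{-1/2}. \tag{A.2}
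$$

### A.2 Failure of every weighting

**Theorem 1.** *Let $A\in(1/2,1)$, let $G$ have a polynomial lower tail, and let $\varphi:\mathbb R\to\mathbb R$ be strictly increasing. There is a constant $C=C(A,G,\varphi)$ with the following property. For every $M\ge1$ and $\pi\in(0,1/2]$, some model (1) with link $G$ has $\mathrm{AUC}_{\rm opt}\ge\mathrm{AUC}_{\rm joint}\ge A$ and*

$$
\sup_{\gamma\in\mathbb R^M}\mathrm{AUC}\Big\{\sum_m\gamma_m\varphi(h_m)\Big\}\le\tfrac12+CM_*^{-1/3}.
$$

**Proof**—If $M_*$ is bounded, the displayed inequality is trivial. It then suffices to take one binary marker with risks close to 0 and 1, with its frequency chosen to give prevalence $\pi$.

Assume now that $k=\lfloor M_*\rfloor$ is large, and put $\delta=k^{-1/3}$. Then $k\log k\le L$, so $\pi\le\delta^k$. Constants $\lambda$ and $D$, depending only on $A$ and $G$, are chosen below. Implied constants may depend on $A$, $G$ and $\varphi$.

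*Step 1: the model.* Take $k$ independent markers with genotypes $0,1,2$ of probabilities $1-\delta-\lambda/k$, $\lambda/k$ and $\delta$. Any remaining gene-sets have no effect. Let $N_j$ count the markers with genotype $j$, and set

$$
S=-a-b\,(1-N_2/k+DN_1).
$$

Choose $a$ so that $G(-a)=\pi\delta^{1-k}$. This value is at most $\delta$, so $a\ge s_0$ for large $k$. As $b$ runs from $0$ to $\infty$, the prevalence falls continuously from $\pi\delta^{1-k}$ to $\pi\delta$. Choose $b$ so that it equals $\pi$. The event $\{N_2=k\}$ then has $Q$-probability $\delta$.

Write $x(j)=a+b(1+Dj)$ and $f_0(j)=G\{-x(j)\}/\pi$. By (2), $f\ge f_0(N_1)$ everywhere, and

$$
f\le f_0(N_1)(1-N_2/k)^{-\nu_2}\quad\text{when }N_2<k. \tag{A.3}
$$

Since $E_Pf=1$, we have $f_0(j)\le f_0(0)\le1/P(N_1=0)\le2e^\lambda$. Thus $G(-a-b)/G(-a)\le2e^\lambda\delta^{k-1}\to0$, and (2) forces $b\ge a$ for large $k$. It follows that

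$$
f_0(1)\le2e^\lambda\{2/(2+D)\}^{\nu_1},\qquad f_0(j+1)\ge(1+D)^{-\nu_2}f_0(j). \tag{A.4}
$$

*Step 2: the marginal scores.* The last factor in (A.3) is $1+O(N_2/k)$ when $N_2\le k/2$. It is at most $k^{\nu_2}$ when $k/2<N_2<k$, an event of exponentially small probability. Hence

$$
E_P\{f-f_0(N_1);\,N_2<k\}=O(\delta),
$$

and the same holds conditionally on the genotype of any one marker. In particular, $E_Pf_0(N_1)=1-O(\delta)$. Moreover, $Q$ is within total variation distance $O(\delta)$ of the law $Q'$ whose density with respect to $P$ is proportional to $f_0(N_1)$.

The conditional mean of $f_0(N_1)$ is the same given genotype 0 or genotype 2 at a marker, and it equals $1+O(\delta)$. Given genotype 2, the event $\{N_2=k\}$ contributes 1 to the conditional mean of $f$. Regarding $\rho_m$ as a function of genotype, we obtain

$$
\rho_m(0)=1+O(\delta),\qquad\rho_m(2)=2+O(\delta),\qquad \tfrac12(1+D)^{-\nu_2}\le\rho_m(1)\le f_0(1)+O(\delta).
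$$

Since $\pi\to0$, we have $h_m=\log\rho_m+o(1)$. Thus $\varphi(h_m)$ has oscillation at most a constant $C_1$, and its values at genotypes 0 and 2 differ by at least a constant $c_1>0$.

*Step 3: the joint fit.* The joint fit minimizes

$$
\mathcal R(s)=E_Q\log(1+e^{-s})+E_{Q_0}\log(1+e^s)
$$

over additive scores $s$. Every score satisfies

$$
1-\mathrm{AUC}(s)\le Q(s\le0)+Q_0(s\ge0)\le\mathcal R(s)/\log2 .
$$

For $s=\lambda/2-N_1$, the bound $Q_0\le2P$ gives

$$
\mathcal R(s)\le e^{-\lambda/2}+E_QN_1+2E_Pe^{s}\le e^{-\lambda/2}+\lambda\rho_1(1)+2e^{-\lambda/8}.
$$

By (A.4), this is below $(1-A)\log2$ if we take $\lambda$ large, then $D$ large, and then $k$ large. Hence $\mathrm{AUC}_{\rm joint}\ge A$.

*Step 4: arbitrary weights.* Let $T=\sum_m\gamma_m\varphi(h_m)$, and order the markers so that $|\gamma_1|\ge\dots\ge|\gamma_k|$. Changing marker $m$ changes $T$ by at most $C_1|\gamma_m|$. If $\gamma_m\neq0$, apply (A.2) with interval length $C_1|\gamma_m|$. Each of the first $m$ markers contributes at least a constant multiple of $\delta$ to the sum in (A.2). Changing marker $m$ therefore changes $F_T(T)$ by $O\{(m\delta)^{-1/2}\}$. This also holds trivially if $\gamma_m=0$.

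Draw a genotype vector from either $P$ or $Q'$. Redraw every marker of genotype 1 from its population law restricted to $\{0,2\}$. In both cases the result has law $P(\cdot\mid N_1=0)$, and each marker is redrawn with probability $O(1/k)$. Consequently, uniformly in $\gamma$,

$$
|E_QF_T(T)-E_PF_T(T)|=O\Big\{\delta+\frac1k\sum_{m=1}^k(m\delta)^{-1/2}\Big\}=O(k^{-1/3}).
$$

Equation (A.1) completes the proof. ∎

Step 4 uses the scores only through $C_1$ and $c_1$, and it is unaffected by adding functions of the null gene-sets. For any consistent first-stage estimator, the bound in (3) therefore holds simultaneously for all weights, with probability tending to one as the sample size grows.

### A.3 Coupling cases with the population

From here on, $c$ and $C$ are positive absolute constants that may change between lines. We identify each gene-set with its effect $X_m$.

Let $\tilde h_m$ be $h_m$ clipped to $[-1,1]$, and let $\bar h_m$ be $h_m$ clipped to $[-u,u]$, where $u\ge3$. Let $H$, $\tilde H$ and $\bar H$ be the corresponding sums, and define

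$$
W=\tilde H-E_P\tilde H,\qquad \mu=E_QW=\sum_mE_P\{(\rho_m-1)\tilde h_m\},\qquad\sigma^2=\operatorname{var}_P\bar H .
$$

The quantities $\rho_m-1$ and $h_m$ have the same sign. Since $\pi\le1/2$,

$$
|\rho_m-1|\ge\tanh(|h_m|/2)\ge0.46\,|\tilde h_m|. \tag{A.5}
$$

Thus $\tilde h_m^2\le3(\rho_m-1)\tilde h_m$, and $1+\rho_m\le6(\rho_m-1)\tilde h_m$ when $|h_m|\ge1$. Summing gives

$$
\operatorname{var}_PW\le3\mu,\qquad\sigma^2\le3u^2\mu,\qquad\sum_m(P+Q)(|h_m|\ge1)\le6\mu. \tag{A.6}
$$

Bennett's bound on the moment generating function and $f\le e^L$ give, for $t>0$,

$$
\log E_Qe^{tW}\le L+\tfrac34\mu(e^{2t}-1-2t). \tag{A.7}
$$

Jensen's inequality with $t=1/6$ yields $\mu\le12L$. Also $\mu\le2M$.

Now $Q_m\le2e^{h_m}P_m$, and $e^{h_m}$ is the marginal likelihood ratio of cases to controls. By (A.6),

$$
Q(\min_mh_m<1-u)+Q_0(\max_mh_m>u)\le C\mu e^{-u}. \tag{A.8}
$$

Outside these events, $H\ge\bar H$ for cases and $H\le\bar H$ for controls. Hence

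$$
\mathrm{AUC}_{\rm NB}\ge\mathrm{AUC}(\bar H)-C\mu e^{-u}. \tag{A.9}
$$

The next coupling is built one coordinate at a time, as in Marton (1996). Its transition probabilities are linear in the conditional likelihood ratio, so their averages depend only on the marginal fits.

**Lemma 1.** *There is a coupling of $X^0\sim P$ and $X^1\sim Q$ with $X^0\le X^1$ coordinatewise and*

$$
\Pr(X_m^0=x,\,X_m^1=x')=P_m(x)P_m(x')\{\rho_m(x')-\rho_m(x)\}\qquad(x<x'). \tag{A.10}
$$

*Given $X^1$, the coordinates of $X^0$ are independent, and $\Pr(X_m^0=x\mid X^1)/P_m(x)$ is nonincreasing on $x<X_m^1$.*

**Proof**—Draw $X^1$ from $Q$. Let $r_m$ be the density, with respect to $P_m$, of $X_m^1$ given the preceding coordinates. It is positive and nondecreasing, and $Er_m(x)=\rho_m(x)$.

Independently for each $m$, set $X_m^0=x$ with probability $P_m(x)\{1-r_m(x)/r_m(X_m^1)\}$ for each $x<X_m^1$. With the remaining probability set $X_m^0=X_m^1$.

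Given all preceding pairs, the pair $(x,x')$ with $x<x'$ has probability $P_m(x)P_m(x')\{r_m(x')-r_m(x)\}$. Averaging proves (A.10). Under the same conditioning, $X_m^0=x$ has probability

$$
P_m(x)\Big[r_m(x)+\sum_{x'}P_m(x')\{r_m(x')-r_m(x)\}\Big]=P_m(x),
$$

where the sum is over all $x'$. Hence $X^0\sim P$. The remaining claims hold by construction. ∎

Write $\Delta=\bar H(X^1)-\bar H(X^0)\ge0$. The next lemma shows that substantial movement in this coupling must raise the marginal scores.

**Lemma 2.** *For $x\le x'$, let $d_m(x,x')\in[0,1]$ be nonincreasing in $x$ and zero at $x=x'$. Suppose that $\epsilon>0$, $1\le y\le v$, and*

$$
\sum_m\sum_{x<x'}P_m(x)P_m(x')d_m(x,x')^2\le v,\qquad\Pr\Big\{\sum_md_m(X_m^0,X_m^1)\ge y\Big\}\ge\epsilon .
$$

*Then $\Pr\{\Delta\ge\epsilon^2y^2/(800v)\}\ge\epsilon/28-C\mu e^{-u}$.*

**Proof**—Abbreviate $d_m=d_m(X_m^0,X_m^1)$, and put $V=\sum_mE(d_m\mid X^1)/y$. Markov's inequality gives $E\min(1,V)\ge\epsilon$.

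Let $d_m'=d_m1\{\rho_m(X_m^0)\le3/2\}$. By Lemma 1, $E(d_m\mid X^1)$ is the $P_m$-integral of a nonincreasing function. The indicator of $\{\rho_m\le3/2\}$ is nonincreasing and has mean at least $1/3$. Harris's inequality therefore gives $E(d_m'\mid X^1)\ge E(d_m\mid X^1)/3$. Using conditional independence and $e^{-s}\le1-s/2$ on $[0,1]$, we get

$$
E\min\Big(1,\sum_md_m'/y\Big)\ge E\big(1-e^{-\sum_md_m'/y}\big)\ge E(1-e^{-V/6})\ge\epsilon/7 .
$$

Put $\eta=\epsilon y/(14v)\le1$, and discard the terms with $\rho_m(X_m^1)-\rho_m(X_m^0)<\eta d_m$. By (A.10), their expected sum is at most $\eta v=\epsilon y/14$. The retained $d_m'$ thus sum to at least $\epsilon y/28$ with probability at least $\epsilon/28$.

Increments of $h_m$ dominate those of $\log\rho_m$. Each retained nonzero term therefore has

$$
h_m(X_m^1)-h_m(X_m^0)\ge\log(1+2\eta d_m/3)\ge\eta d_m/2 .
$$

It also has $h_m(X_m^0)\le\log3\le u-1$. Outside the first event in (A.8), clipping either leaves this increment unchanged or leaves it at least 1. All other increments are nonnegative, and summing proves the lemma. ∎

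**Lemma 3.** *For each $A\in(1/2,1)$ there is $\kappa>0$ such that, if $\mathrm{AUC}_{\rm opt}\ge A$ and $\mu e^{-u}\le\kappa$, then*

$$
\mathrm{AUC}_{\rm NB}\ge\tfrac12+\frac{\kappa}{1+\sigma}-C\mu e^{-u}.
$$

*In particular, if $\mathrm{AUC}_{\rm opt}\ge A$ and $\mu\le\mu_0$, then $\mathrm{AUC}_{\rm NB}-1/2$ is at least a positive constant depending only on $A$ and $\mu_0$.*

**Proof**—Put $\epsilon=(A-1/2)/4$ and $v=(C_0/\epsilon)^2$. By (A.1), $E\{F_S(S^1)-F_S(S^0)\}\ge2\epsilon$, where $S^i=S(X^i)$.

The bracket in (A.2), applied to the $X_m$, is continuous in $a$ and tends to zero as $a\to\infty$. If it equals $v$ for some $a$, take that $a$. Otherwise it is always below $v$, and we take $a$ smaller than every gap between values of every $X_m$. In both cases,

$$
F_S(S^1)-F_S(S^0)\le\epsilon+1\{S^1-S^0\ge a\}.
$$

Lemma 2 therefore applies with $d_m=\min\{(x'-x)/a,1\}$ and $y=1$. For small enough $\kappa$, it gives $\Pr(\Delta\ge\beta)\ge\beta$ for some $\beta=\beta(A)>0$.

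By Chebyshev's inequality, $\bar H(X^0)$ lies, except with probability $\beta/4$, in one of $j\le1+4\sigma\beta^{-3/2}$ disjoint intervals of length $\beta$. For $z$ in such an interval $I$, put $\tau(z)=P(\bar H\in I,\bar H\ge z)$. Then $P\{\bar H\in I,\tau(\bar H)\le s\}\le s$ for every $s>0$.

Take $s=\beta/(4j)$. With probability at least $\beta/2$, both $\Delta\ge\beta$ and $\tau\{\bar H(X^0)\}>s$. On that event $F_{\bar H}(\bar H)$ increases by at least $s/2$ from $X^0$ to $X^1$, and it never decreases. Equations (A.1) and (A.9) give the first claim. For the second, use $\sigma\le u\sqrt{3\mu_0}$ and take $u$ large. ∎

### A.4 The cube-root guarantee

**Theorem 2.** *For each $A\in(1/2,1)$ there is $c_A>0$ such that every model (1) with $\mathrm{AUC}_{\rm opt}\ge A$ satisfies $\mathrm{AUC}_{\rm NB}\ge1/2+c_AM_*^{-1/3}$.*

**Proof**—Write $n=M_*$. If $n$ is bounded, then so is $\mu\le12\min(M,L)$, and Lemma 3 suffices. Assume that $n$ is large, so that $\mu\le24n\log n$, and take $u=2\log n$. The error in (A.9) is then $O(n^{-1}\log n)$. Lemma 3 settles the case $\sigma\le4n^{1/3}$, so suppose that $\sigma>4n^{1/3}$.

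*Step 1: enough cases move far.* We show that

$$
\Pr(\Delta\ge n^{1/4}\sigma)\ge cn^{-1/3}. \tag{A.11}
$$

Since $\pi e^u\le n^2e^{-n}\le1$, we have $\bar h_m^2\le e^{\bar h_m}\le2\rho_m$ when $h_m\ge1$. Together with (A.5), this gives $\bar h_m^2\le12(\rho_m-1)\tilde h_m$ whenever $h_m\ge-2$. Hence

$$
\sigma^2\le12\mu+u^2\Lambda,\qquad\Lambda=\sum_mP(h_m<-2).
$$

Suppose first that $\mu\ge n^{2/3}$, and put $y=13\mu n^{1/3}$. If $n=M$, then $W\le2M\le y$. Otherwise $L\le2n\log n$, and (A.7) with $t=(\log n)/6\ge1$ gives $E_Qe^{t(W-y)}\le1$. In either case $E_Q(W-y)_+\le1$. Therefore

$$
\mu\le\mu/2+y\,Q(W\ge\mu/2)+1,
$$

and $Q(W\ge\mu/2)\ge n^{-1/3}/30$. By (A.6), $P(W\ge\mu/4)\le48/\mu=O(n^{-2/3})$. Since $\Delta\ge W(X^1)-W(X^0)$, we obtain $\Pr(\Delta\ge\mu/4)\ge cn^{-1/3}$. Finally, $\mu/\sigma\ge n^{1/3}/(2u)$, which proves (A.11) in this case.

Suppose next that $\mu<n^{2/3}$. Then $\Lambda\ge4n^{2/3}/u^2$ and $\sigma\le2un^{1/3}$. Let $N$ count the $m$ with $h_m(X_m^0)<-2$ and $h_m(X_m^1)\ge-1$, so that $\Delta\ge N$. By (A.10) and $\rho_m\le e^{h_m}/(1-\pi)$,

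$$
EN\ge\Lambda\Big\{1-\frac{e^{-1}+e^{-2}}{1-\pi}\Big\}\ge0.4\Lambda .
$$

Also $EN^2\le\Lambda^2+\Lambda\le2\Lambda^2$, because $X^0$ has independent coordinates. The Paley–Zygmund inequality gives $\Pr(N\ge\Lambda/5)\ge1/50$. Since $\Lambda/\sigma\ge2n^{1/3}/u^3$, (A.11) follows again.

*Step 2: converting movement into AUC.* Large moves could start from scores that are already high, and would then improve the ranking very little. We avoid this by keeping only a small random set of coordinates.

Let $J$ contain each index independently with probability $\alpha=2n^{-1/4}$, and let $X'\sim P$. Take $J$, $X'$ and the coupling to be independent. For $i=0,1$, put

$$
T^i=\sum_{m\in J}\bar h_m(X_m^i)+\sum_{m\notin J}\bar h_m(X_m').
$$

Write $F=F_{\bar H}$. Then $T^0$ has the $P$-law of $\bar H$, and $T^1\ge T^0$. Apply Harris's inequality to $f$ and $F(\bar H)$, with $J$ and the coordinates in $J$ held fixed. This gives $E_QF(\bar H)\ge EF(T^1)$. By (A.1),

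$$
\mathrm{AUC}(\bar H)-\tfrac12\ge E\{F(T^1)-F(T^0)\}. \tag{A.12}
$$

Given the coupling, $T^1-T^0$ has mean $\alpha\Delta$ and variance at most $2u\alpha\Delta$. Since $u/\sigma\to0$, (A.11) and Chebyshev's inequality give $\Pr(T^1-T^0\ge\sigma)\ge cn^{-1/3}$.

The sum $\sum_{m\in J}\{\bar h_m(X_m^0)-E_P\bar h_m\}$ has independent terms bounded by $2u$ and variance $\alpha\sigma^2$. By Bernstein's inequality, its absolute value exceeds $\sigma$ with probability at most $2\exp(-cn^{1/4})$. Given $J$ and the coupling, the centered sum over $m\notin J$ has absolute value at most $2\sigma$ with probability at least $3/4$.

Hence, with probability at least $cn^{-1/3}$, both $|T^0-E_P\bar H|\le3\sigma$ and $T^1\ge T^0+\sigma$. By the Berry–Esseen theorem, $F$ is uniformly within $Cu/\sigma$ of the normal distribution function with the same mean and variance. Thus $F(T^1)-F(T^0)\ge c$ on this event. Equations (A.12) and (A.9) complete the proof. ∎

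### A.5 The logistic link

**Theorem 3.** *For each $A\in(1/2,1)$ there is $c_A'>0$ such that every model (1) with $G=g$ and $\mathrm{AUC}_{\rm opt}\ge A$ satisfies $\mathrm{AUC}_{\rm NB}\ge1/2+c_A'$.*

**Proof**—By Lemma 3, we may assume that $\mu$ is large. Limits below are uniform as $\mu\to\infty$, which forces $\pi\to0$. Take $u=2\log\mu$. We will prove that

$$
\Pr\{H(X^1)\ge\bar H(X^0)+\mu^{2/3}\}\ge c. \tag{A.13}
$$

To see that this suffices, call the event $\mathcal B$ and put $F=F_{\bar H}$. By (A.8), $\mathrm{AUC}_{\rm NB}\ge EF\{H(X^1)\}-o(1)$, and $H(X^1)\ge\bar H(X^1)\ge\bar H(X^0)$ with probability $1-o(1)$. Since $\sigma=o(\mu^{2/3})$, we have $F\{H(X^1)\}=1-o(1)$ on $\mathcal B$, outside an event of vanishing probability. Also $1-F\{\bar H(X^0)\}$ is the conditional mean of a uniform variable, obtained by breaking ties independently. Hence

$$
\mathrm{AUC}_{\rm NB}\ge\tfrac12+E[1-F\{\bar H(X^0)\};\mathcal B]-o(1)\ge\tfrac12+\tfrac12\Pr(\mathcal B)^2-o(1).
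$$

*Step 1: a median case is rare in the population.* Let $t$ be a median of $S$ under $Q$, so that $\pi\le2g(t)\le2e^t$. Put $\Psi=\sum_m\log\{(1+\rho_m)/2\}$. Since $\log g$ is 1-Lipschitz, so is each $\log\rho_m$. Thus both $\Psi$ and $S-\Psi$ are coordinatewise nondecreasing.

By (A.5), $[\{(1+\rho_m)/2\}^{1/2}-1]^2\ge c(\rho_m-1)\tilde h_m$. It follows that $E_Pe^{\Psi/2}\le e^{-c_0\mu}$ for an absolute constant $c_0\in(0,1/120]$. Hence $P(\Psi\ge-c_0\mu)\le e^{-c_0\mu/2}$. We claim that

$$
P(S\ge t)\le e^{-\ell},\qquad\ell=c_0\mu/3. \tag{A.14}
$$

If $t\ge-0.9L$, this follows from $P(S\ge t)\le\pi/g(t)\le2e^{-L/10}$ and $\mu\le12L$.

Otherwise, $z=-t-c_0\mu\ge0.8L$. The product law $R=e^\Psi P$ satisfies

$$
\mathrm{KL}(R\|P)\le\tfrac12\sum_m\mathrm{KL}(Q_m\|P_m)\le\tfrac12\mathrm{KL}(Q\|P)\le L/2,
$$

where KL denotes relative entropy. Thus $E_R\Psi_+\le L/2+1$, and $E_Pe^{\min(\Psi,z)}\ge R(\Psi\le z)\ge1/4$. On $\{S-\Psi\ge-z\}$ we have $g(S)\ge\frac12e^{-z+\min(\Psi,z)}$. Harris's inequality gives

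$$
2e^t\ge\pi\ge\tfrac18e^{-z}P(S-\Psi\ge-z).
$$

Therefore $P(S\ge t)\le e^{-c_0\mu/2}+16e^{-c_0\mu}$, which proves (A.14).

*Step 2: separating moderate and exceptional effects.* We combine truncation with exponential tilting, a standard device for large deviations (Nagaev 1979). For $\theta>0$, let $b_m$ be the unique number for which

$$
w_m=\mu^7\exp\{-\theta(b_m-X_m)_+\}
$$

has $P$-mean one. Put $\phi(w)=w\log w-w+1$. The sum $\sum_mE_P\phi(w_m)$ is continuous in $\theta$ and tends to zero as $\theta\to0$.

We can make this sum exceed $\ell/4$ for large $\theta$. To do so, append enough fair binary coordinates on which $f$ does not depend. Give them positive coefficients in $S$ so small that the event $\{S\ge t\}$ is unchanged. Each contributes $\log2$ as $\theta\to\infty$, and the marginal scores and $\mu$ are unaffected. The rest of the proof does not use the form of the link.

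Fix $\theta$ with $\sum_mE_P\phi(w_m)=\ell/4$. Since $w_m=\mu^7$ when $X_m>b_m$,

$$
\sum_mP(X_m>b_m)\le\mu^{-6}. \tag{A.15}
$$

Write $S=T+U$, where $T=\sum_m\min(X_m,b_m)$, $U=\sum_mU_m$ and $U_m=(X_m-b_m)_+$. The event $\{\sum_m\log w_m\ge\ell/8\}$ has the form $\{T\ge t_0\}$.

Under the law $\prod_mw_m\,P$, the sum $\sum_m\log w_m$ has mean $\ell/4$. Its variance is $O(\ell\log\mu)$, by the elementary inequality $w\log^2w\le\{2+(\log w)_+\}\phi(w)$. It therefore lies in $[\ell/8,3\ell/8]$ with probability at least $1/2$. Changing measure gives $P(T\ge t_0)\ge\frac12e^{-3\ell/8}$. By Harris's inequality and (A.14),

$$
P(U\ge t-t_0)\le e^{-\ell/2}. \tag{A.16}
$$

Since $Q(S\ge t)\ge1/2$, either $Q(T\ge t_0)\ge1/4$ or $Q(U\ge t-t_0)\ge1/4$.

*Step 3: the case $Q(T\ge t_0)\ge1/4$.* Put $\chi_m=\log\{(1+w_m)/2\}$. Since $\chi_m\ge\frac12\log w_m$, we have $Q(\sum_m\chi_m\ge\ell/16)\ge1/4$. Markov's inequality gives $P(\sum_m\chi_m\ge\ell/32)\le e^{-\ell/32}$. Also $\chi_m^2\le C\phi(w_m)$. Lemma 2 therefore applies with

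$$
d_m(x,x')=\frac{\chi_m(x')-\chi_m(x)}{8\log\mu},\qquad y=\frac{\ell}{256\log\mu},\qquad v=\mu,\qquad\epsilon=\tfrac15 .
$$

It gives $\Pr(\Delta\ge c\mu/\log^2\mu)\ge c$. Together with (A.8), this proves (A.13).

*Step 4: the case $Q(U\ge t-t_0)\ge1/4$.* Let $B=\{m:U_m>0\}$. By (A.15), with $Q$-probability at least $1-\mu^{-2}$, every $m\in B$ has $\rho_m\ge\mu^4$. Define

$$
\mathcal E=\Big\{U\ge t-t_0,\quad\rho_m\ge\mu^4\text{ for all }m\in B,\quad\sum_{m\in B}\log\rho_m\le\mu^{0.9}\Big\}.
$$

We claim that $Q(\mathcal E)<1/8$. Suppose otherwise. Let $\nu_m$ be the law of $U_m$ under $Q(\cdot\mid\mathcal E)$, and let $\tau_m$ be an upper quartile of $\nu_m$. Let $R_m'$ equal $4\nu_m$ above $\tau_m$, with its remaining mass at $\tau_m$. Then $R_m'\le4\nu_m$. Write $R'=\prod_mR_m'$.

We first check that $R'(U\ge t-t_0)\ge1/2$. This is immediate if $s=t-t_0-\sum_m\tau_m\le0$. If $s>0$, put $\zeta_m=\min\{(U_m-\tau_m)_+/s,1\}$. On $\mathcal E$ these variables sum to at least 1. Under $R'$ they are independent, lie in $[0,1]$, and have total mean at least 4. Chebyshev's inequality gives $R'(\sum_m\zeta_m\ge1)\ge1/2$, as required.

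Let $P^U$ be the law of $(U_m)$ under $P$. At positive values, the density of $R_m'$ with respect to $P_m^U$ is at most $32\rho_m$, which is at most $\rho_m^2$ on the support of $\nu_m$. Using (A.15) for the value zero, we get

$$
\mathrm{KL}(R'\|P^U)\le8E_Q\Big(\sum_{m\in B}\log\rho_m\,\Big|\,\mathcal E\Big)-\sum_m\log P(U_m=0)\le8\mu^{0.9}+1.
$$

On the other hand, data processing for the event in (A.16) gives $\mathrm{KL}(R'\|P^U)\ge\ell/4-\log2$. These bounds are incompatible for large $\mu$, which proves the claim.

Thus, with $Q$-probability at least $1/8-o(1)$, the sum $\sum_{m\in B}\log\rho_m$ exceeds $\mu^{0.9}$ and each of its terms is at least $2u$. When $X^1$ lies in this event, every $m\in B$ satisfies

$$
h_m(X_m^1)-\bar h_m(X_m^0)\ge\log\rho_m(X_m^1)-u\ge\tfrac12\log\rho_m(X_m^1).
$$

Outside the first event in (A.8), the corresponding differences for $m\notin B$ are nonnegative. Summing over $m$ proves (A.13) and the theorem. ∎
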